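# A Square-Root Depth Law for Approximating Non-Expansive Message Passing with Hypo-Elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypo-elliptic diffusion layer updates a node by averaging a function of the whole history of a random walk. We determine how many such layers are needed to replace a deep message passing network. Consider a network of any width with $T$ mean-aggregation layers that are Lipschitz in the Euclidean norm. Let $R$ be the bound on its output given by its inputs, biases and Lipschitz constants. We prove that $L$ hypo-elliptic layers, with walks of length $T$ and unrestricted tensor degree and rank, determine this output up to $2Re^{-L^2/2T}$ on every graph. For $L\le T/12$ and unrestricted width, the exponent is optimal up to a constant factor. Hence $\Theta(\min\{T,\sqrt{T\log(1/\varepsilon)}\})$ layers are necessary and sufficient to approximate all networks with $R\le1$ to accuracy $\varepsilon\le1/4$. This class contains all non-expansive networks with unit inputs and no biases. The saving depends on high-order path information. Attention-free layers of bounded tensor degree need depth $\Omega(T)$, and so do transformer layers with invariant encodings of the unlabelled graph.

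## 1 Introduction

Message passing moves information across one edge per layer and applies a nonlinearity after every move. Toth, Lee, Hacker and Oberhauser [1] proposed to separate range from depth. Each of their layers solves a linear, tensor-valued diffusion equation that summarizes the history of a long random walk, and they stack only a few such layers. This raises a basic question: how much of what a deep message passing network computes can a few of these layers recover? Our answer draws on two classical ideas.

**Gaussian Bounds.** A reversible Markov chain can travel a distance $T$ in $T$ steps, but is unlikely to do so. Carne and Varopoulos [2, 3] bound its transition probabilities at distance $L$ by $2e^{-L^2/2T}$, up to a ratio of stationary weights. Davies [4] obtains bounds of this kind by conjugating with an exponential weight.

**The Zeno Effect.** Projecting a vector onto an orthogonal line destroys it. Projecting it successively onto $m$ equally spaced intermediate lines turns it through the same angle and loses only a fraction $O(1/m)$ of its length [5].

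We apply both ideas with the number of nested diffusions in the role of distance. A message passing network can create information that is visible only to $L$ nested diffusions, but such information spreads diffusively in $L$. A Zeno construction shows that it can spread that fast.

**Related Work.** Message passing is as expressive as colour refinement [6, 7], and $T$ walk-based layers trivially simulate $T$ of its layers. Kriege [8] shows that one round of labelled walks is strictly weaker than colour refinement, and recovers its full power by re-encoding after every step. Other architectures that separate range from nonlinear depth include [9, 10]. Lichter, Ponomarenko and Schweitzer [11] study the number of rounds of walk refinement on pairs of nodes, for exact distinguishability.

Newton's method also replaces a nonlinear recursion by a sequence of linear ones [12, 13]. Its guarantees rely on monotonicity, or on smoothness and a good initial guess. We know of no earlier $o(T)$ bound for general non-expansive networks.

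In probability, iterated laws of the future define the adapted distributions of Hoover and Keisler [14], which Bonnier, Liu and Oberhauser [15] encode by iterated expected signatures. The closest quantitative result is due to Goldberg and Chen [16]. They approximate bounded optimal stopping problems to within $O(1/L)$ using $L$ nested conditional expectations, whatever the horizon. Optimal stopping is one scalar example of the recursions studied here. Our lower bound shows that no horizon-free rate holds for the whole class.

**Contribution and Outline.** Section 2 defines the two architectures. Our results are as follows.

- Theorem 1 is a nonlinear Carne–Varopoulos bound. If $L$ hypo-elliptic layers with walk length $T$ cannot separate two nodes, then their outputs under a $T$-layer mean-aggregation network with Euclidean norm bound $R$ differ by at most $2Re^{-L^2/2T}$.
- Theorem 2 gives a single hypo-elliptic network that attains this error, up to an arbitrarily small excess, on graphs of all sizes. Its tensor degree and rank are not bounded.
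- Theorem 3 gives a matching lower bound for $L\le T/12$, using very wide non-expansive networks. Corollary 1 states the resulting depth law.
- Theorem 4 shows that attention-free layers of tensor degree $M$ need depth at least $T/(M+1)$. Transformer layers whose encodings are invariants of the unlabelled graph need depth at least $T/2$.

Depth counts nested diffusions throughout. Each diffusion still takes many linear steps, and we make no claim about running time.

## 2 Node Features by Iterated Diffusion

Fix a compact set $K\subset\mathbb R^d$. A *labelled graph* is a finite undirected graph without isolated nodes, with node set $\mathcal V$ and attributes $f:\mathcal V\to K$. We write $(B_j)_{j\ge0}$ for the simple random walk, $P$ for its transition matrix, and $\mathbb E_i$ for expectation given $B_0=i$. Nodes of different graphs are compared in the disjoint union. The norm $|\cdot|$ is Euclidean.

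**Hypo-elliptic Networks.** We use the time-parametrized sequence feature map of [1],
$$\widetilde\varphi(x_0,\dots,x_k)=\exp_\otimes(\delta_0)\cdots\exp_\otimes(\delta_k),\qquad \delta_0=(0,x_0),\quad \delta_j=(1,x_j-x_{j-1}).$$
Given node features $g$, a *hypo-elliptic layer* with walk length $k$ returns finitely many linear functionals of $\mathbb E_i[\widetilde\varphi(g(B_0),\dots,g(B_k))]$, each of finite tensor degree. Such functionals of $\widetilde\varphi$ are exactly the polynomials in $x_0,\dots,x_k$ (Lemma 4). A layer is therefore a map
$$g'(i)=\mathbb E_i\big[p(g(B_0),\dots,g(B_k))\big] \tag{1}$$
with $p$ a polynomial map. A *hypo-elliptic network of depth $L$* applies $L$ layers to $f$, followed by a polynomial read-out at each node.

**Walk Colours.** The information available to these networks is recorded by
$$c_0(i)=f(i),\qquad c_{\ell+1}(i)=\Big(c_\ell(i),\ \operatorname{Law}\big(c_\ell(B_1),\dots,c_\ell(B_k)\mid B_0=i\big)\Big). \tag{2}$$
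By induction, the output of a network of depth $L$ at $i$ is a function of $c_L(i)$. This remains true if arbitrary node-wise maps are inserted between the layers.

**Message Passing Networks.** A *message passing network of depth $T$* starts from a continuous function $h_0(i)$ of $f(i)$ and computes
$$h_t(i)=\sigma_t\Big(\sum_jP_{ij}\,\mu_t\big(f(i),f(j);h_{t-1}(i),h_{t-1}(j)\big)\Big),\qquad 1\le t\le T. \tag{3}$$
The features lie in Euclidean spaces of any dimensions. Each $\sigma_t$ is 1-Lipschitz with $\sigma_t(0)=0$. Each $\mu_t$ is continuous and satisfies
$$|\mu_t(x,x';u,v)-\mu_t(x,x';\tilde u,\tilde v)|^2\le a_t|u-\tilde u|^2+b_t|v-\tilde v|^2 \tag{4}$$
for some $a_t,b_t\ge0$. We call $\gamma_t=\sqrt{a_t+b_t}$ the *gain* of the layer. The network is *non-expansive* if all gains are at most 1. For example, the message $Au+A'v+\text{bias}$ has gain $\|A\|+\|A'\|$.

Let $\rho_0$ bound $|h_0|$, and let $\rho_t$ bound the bias $|\mu_t(x,x';0,0)|$. Set
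$$R_0=\rho_0,\qquad R_t=\gamma_tR_{t-1}+\rho_t .$$
Then $|h_t|\le R_t$, and we call $R=R_T$ the *norm bound*. A non-expansive network with $|h_0|\le1$ has $R\le1$ if it has no biases, and $R\le T+1$ if its biases are at most 1.

## 3 A Gaussian Bound in Depth

The feature $h_T(i)$ is a function of $c_T(i)$. Our main result shows that a much lower colour almost determines it. The proof is in Appendix B.

**Theorem 1.** *Let $k\ge T\ge1$ and $L\ge1$. For every message passing network of depth $T$ and norm bound $R$, and all nodes $i,i'$ of labelled graphs,*
$$c_L(i)=c_L(i')\quad\Longrightarrow\quad|h_T(i)-h_T(i')|\le 2R\exp\Big(-\frac{L^2}{2T}\Big).$$
*The same holds for any weakly continuous Markov kernel $P$ on a compact metric space with continuous attributes.*

The bound does not involve the width, the size of the graph or its degrees. It needs no smoothness or monotonicity of the layers, and no reversibility of the walk.

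**Why the Bound is Gaussian.** Decompose a function of the walk into orthogonal parts, where part $\ell$ is what the sequence of colours $c_\ell$ reveals beyond the sequence of colours $c_{\ell-1}$. Give part $\ell$ the weight $e^{\lambda\ell}$. A non-expansive map fixing zero does not increase the weighted norm. Averaging over neighbours can raise $\ell$ by one, which suggests a cost of $e^\lambda$ per layer. However, averaging is an orthogonal projection on path space, and this reduces the cost to $\cosh\lambda\le e^{\lambda^2/2}$.

**From Colours to Networks.** A compactness argument, given in Appendix C, yields one finite network that works for all graphs.

**Theorem 2.** *Fix a message passing network of depth $T$ and norm bound $R$. For every $L\ge1$ and $\eta>0$ there is a hypo-elliptic network of depth $L$ and walk length $T$ whose output $g$ satisfies*
$$|g(i)-h_T(i)|\le2Re^{-L^2/2T}+\eta$$
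*at every node of every labelled graph with attributes in $K$. If $L\ge T$, the first term can be dropped.*

Averaging over $i$ gives the same bound for mean-pooled outputs. At fixed accuracy, depth $O(\sqrt{T\log T})$ suffices when $R$ is polynomial in $T$, and depth $o(T)$ suffices when $R=e^{o(T)}$.

## 4 Lower Bounds for Deep Learning

**The Exponent is Sharp.** The Gaussian rate is attained by plain graph convolutions. The proofs for this section are in Appendix D.

**Theorem 3.** *Let $1\le L\le T/12$. There are a labelled graph with $|f|\le1$, two nodes $i,i'$, and 1-Lipschitz maps $\sigma_t$ fixing $0$ with the following properties. First, $c_L(i)=c_L(i')$ for every walk length $k$. Second, the network $h_0=f$, $h_t=\sigma_t(Ph_{t-1})$ satisfies*
$$|h_T(i)-h_T(i')|\ge\exp\Big(-\frac{204\,L^2}{T}\Big).$$

The size of the graph, the attribute dimension and the width in this construction grow extremely fast with $L$.

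Let $L(T,\varepsilon)$ be the least $L\ge1$ such that, for every $K$, each message passing network of depth $T$ with $R\le1$ is uniformly within $\varepsilon$ of a hypo-elliptic network of depth $L$. Widths, walk lengths, tensor degrees and ranks are unrestricted.

**Corollary 1.** *For $T\ge1$ and $0<\varepsilon\le1/4$,*
$$\min\Big\{\frac T{12},\sqrt{\frac{T}{204}\log\frac1{2\varepsilon}}\Big\}\le L(T,\varepsilon)\le\min\Big\{T,\Big\lceil\sqrt{2T\log\frac3\varepsilon}\,\Big\rceil\Big\}.$$

The upper bound is Theorem 2 with $\eta=\varepsilon/3$. For the lower bound, a network of depth $L\le T/12$ has equal outputs at the two nodes of Theorem 3. Its error is therefore at least $\frac12e^{-204L^2/T}$.

**Tensor Degree and Transformers.** The experiments of [1] use tensor degree 2, and its authors suggest that extra depth efficiently supplies interactions of higher order. Counting degrees supports this, since $L$ layers of degree $M$ produce polynomials of degree $M^L$. In the worst case, however, the orders only add.

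We prove this for a wider class of layers. A layer $g\mapsto g'$ has *order $r$* if $g'(i)$ is a function of $g(i)$ and the multiset
$$\big\{\!\!\big\{\big([i,j_1,\dots,j_r],\,g(j_1),\dots,g(j_r)\big):j_1,\dots,j_r\in\mathcal V\big\}\!\!\big\}.$$
Here $[\cdot]$ denotes the orbit under automorphisms of the unlabelled graph.

Message passing and spectral filters have order 1. So does global attention with any isomorphism-invariant node or pair encoding of the unlabelled graph. A layer (1) of tensor degree $M$ has order $M$ for every walk length, because each of its monomials involves at most $M$ positions of the walk. Walks steered by attention are not covered by this last statement.

**Theorem 4.** *Let $T\ge1$ and $\eta>0$. There are a graph with attributes $\pm1$, two nodes $i,i'$, and a non-expansive network of depth $T$, width one and norm bound 1 such that:*

1. *$h_T(i)-h_T(i')\ge2-\eta$;*
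2. *one hypo-elliptic layer of sufficiently large tensor degree computes $h_T$;*
3. *any $L$ layers of order $r$ with $L(r+1)<T$ give $i$ and $i'$ the same features.*

In particular, attention-free hypo-elliptic networks need tensor degree $\Omega(\sqrt T)$ to reach depth $O(\sqrt T)$.

**Remark 1.** The Euclidean norm matters in Theorem 1. If gains and norm bounds are measured in the maximum norm, then for $T=2L$ and $R=1$ the difference can be arbitrarily close to 2. Appendix D gives the example.

## 5 Conclusion

For networks with Euclidean norm bound at most 1 and unrestricted width, hypo-elliptic layers reduce the depth needed at fixed accuracy from $T$ to order $\sqrt T$, and no further. Two questions remain open. The first is whether networks of bounded width allow a larger saving. The second is whether square-root depth can be reached with polynomial tensor degree and rank.

## Appendix Outline

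Appendix A lists the notation. Appendix B proves Theorem 1, and Appendix C proves Theorem 2. Appendix D proves Theorem 3, Remark 1 and Theorem 4.

## A Notation

| Symbol | Meaning |
|---|---|
| $T$, $R$ | depth and norm bound of the message passing network |
| $L$, $k$, $M$ | depth, walk length and tensor degree of the hypo-elliptic network |
| $B_j$, $P$ | random walk and its transition kernel |
| $c_\ell$ | walk colours (2) |
| $h_t$ | message passing features (3) |
| $\lVert Y\rVert$ | $L^2$ norm of a random vector $Y$ |

## B Details on the Gaussian Bound

Assume $c_L(i)=c_L(i')$ with $i\ne i'$. Choose $B_0$ uniformly from $\{i,i'\}$, and work in the $L^2$ space of vector-valued functions of $(B_0,\dots,B_T)$.

**Two Families of Projections.** For $0\le j\le T$, let
$$\Pi_j=\mathbb E[\,\cdot\mid B_0,\dots,B_j].$$
For $0\le\ell\le L-1$, let $\mathcal F_\ell$ be the $\sigma$-field generated by the whole sequence $c_\ell(B_0),\dots,c_\ell(B_T)$, and let $E_\ell=\mathbb E[\,\cdot\mid\mathcal F_\ell]$. These $\sigma$-fields increase with $\ell$.

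Put $E_{-1}=0$, $E_L=I$, and $D_\ell=E_\ell-E_{\ell-1}$ for $0\le\ell\le L$. The $D_\ell$ are mutually orthogonal projections with sum $I$. For $\lambda\ge0$ define
$$\|Y\|_\lambda^2=\sum_{\ell=0}^Le^{2\lambda\ell}\|D_\ell Y\|^2=\|Y\|^2+\sum_{\ell=0}^{L-1}\big(e^{2\lambda(\ell+1)}-e^{2\lambda\ell}\big)\|Y-E_\ell Y\|^2. \tag{5}$$
This is a Hilbert norm, and it equals $\|Y\|$ when $Y$ is $\mathcal F_0$-measurable.

**Lemma 1.** *If $|p-q|\ge2$, then $D_p\Pi_jD_q=0$.*

*Proof.* Let $q\le L-2$, and let $Y$ be a function of $c_q(B_0),\dots,c_q(B_T)$. By the Markov property, $\Pi_jY$ is determined by $c_q(B_0),\dots,c_q(B_j)$ and by the law of the next $T-j$ colours $c_q$ of a walk started at $B_j$. Since $k\ge T$, this law is recorded in $c_{q+1}(B_j)$.

Hence $\Pi_jY$ is $\mathcal F_{q+1}$-measurable, which proves the claim for $p\ge q+2$. Taking adjoints gives the other case. ∎

**Lemma 2.** *For all $Y$ and $j$, we have $\|\Pi_jY\|_\lambda\le\cosh\lambda\,\|Y\|_\lambda$.*

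*Proof.* Let $J=2\Pi_j-I$, which is unitary. On the complexified space, put $W_z=\sum_\ell z^\ell D_\ell$ for $z\ne0$. By Lemma 1,
$$z^{-1}W_zJW_z^{-1}=\sum_{|p-q|\le1}z^{p-q-1}D_pJD_q$$
is a polynomial in $1/z$. It is unitary when $|z|=1$. By the maximum principle, its norm is at most 1 when $|z|\ge1$. Taking $z=e^\lambda$ gives
$$\|JY\|_\lambda\le e^\lambda\|Y\|_\lambda. \tag{6}$$

Let $X\in\operatorname{ran}\Pi_j$ and $Z\in\ker\Pi_j$ satisfy $\|X\|_\lambda=\|Z\|_\lambda=1$, and let $c=\langle X,Z\rangle_\lambda$. Since $J(X\pm Z)=X\mp Z$, inequality (6) gives $1+|c|\le e^{2\lambda}(1-|c|)$. Thus $|c|\le\tanh\lambda$.

Now write any $Y$ as $X+Z$ with $X=\Pi_jY$. Then
$$\|Y\|_\lambda^2\ge\|X\|_\lambda^2-2\tanh\lambda\,\|X\|_\lambda\|Z\|_\lambda+\|Z\|_\lambda^2\ge(1-\tanh^2\lambda)\|X\|_\lambda^2 .$$
The claim follows because $1-\tanh^2\lambda=\cosh^{-2}\lambda$. ∎

**Lemma 3.** *Let $F$ be an $\mathcal F_0$-measurable random map with $F(0,0)=0$ and*
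$$|F(u,v)-F(\tilde u,\tilde v)|^2\le a|u-\tilde u|^2+b|v-\tilde v|^2 .$$
*Then $\|F(U,V)\|_\lambda^2\le a\|U\|_\lambda^2+b\|V\|_\lambda^2$.*

*Proof.* For $0\le\ell\le L-1$, the vector $F(E_\ell U,E_\ell V)$ is $\mathcal F_\ell$-measurable. Conditional expectation is the best $\mathcal F_\ell$-measurable approximation, so
$$\|F(U,V)-E_\ell F(U,V)\|^2\le\|F(U,V)-F(E_\ell U,E_\ell V)\|^2\le a\|U-E_\ell U\|^2+b\|V-E_\ell V\|^2 .$$
Also $\|F(U,V)\|^2\le a\|U\|^2+b\|V\|^2$, because $F(0,0)=0$. Sum these inequalities with the non-negative weights in (5). ∎

**Proof of Theorem 1.** We show by induction on $t$ that
$$\|h_t(B_j)\|_\lambda\le R_t\cosh^t\lambda\qquad\text{for }0\le j\le T-t. \tag{7}$$
For $t=0$ this holds because $h_0(B_j)$ is $\mathcal F_0$-measurable. For $t\ge1$ put
$$Y=\mu_t\big(f(B_j),f(B_{j+1});h_{t-1}(B_j),h_{t-1}(B_{j+1})\big),\qquad Y_0=\mu_t\big(f(B_j),f(B_{j+1});0,0\big).$$
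The vector $Y_0$ is $\mathcal F_0$-measurable, so $\|Y_0\|_\lambda\le\rho_t$. By (4), Lemma 3 and the induction hypothesis,
$$\|Y-Y_0\|_\lambda\le\gamma_tR_{t-1}\cosh^{t-1}\lambda .$$
Hence $\|Y\|_\lambda\le R_t\cosh^{t-1}\lambda$. The Markov property gives $h_t(B_j)=\sigma_t(\Pi_jY)$. Applying Lemma 2 to $\Pi_j$ and Lemma 3 to $\sigma_t$ proves (7).

Since $c_L(i)=c_L(i')$, the sequence of colours $c_{L-1}$ has the same law from both starting nodes. So $B_0$ is independent of $\mathcal F_{L-1}$, and
$$\|D_Lh_T(B_0)\|=\|h_T(B_0)-\mathbb Eh_T(B_0)\|=\tfrac12|h_T(i)-h_T(i')|.$$
Together with (5) and (7), this gives
$$|h_T(i)-h_T(i')|\le2Re^{-\lambda L}\cosh^T\lambda\le2Re^{-\lambda L+\lambda^2T/2}.$$
Take $\lambda=L/T$.

The argument used only the Markov property and measurability. For a weakly continuous kernel on a compact metric space, the colours and features are continuous by induction, so it applies unchanged. ∎

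## C Approximating with Hypo-elliptic Networks

We first recall a standard fact about path signatures.

**Lemma 4.** *For fixed $k$, the linear functionals of $\widetilde\varphi(x_0,\dots,x_k)$ of finite tensor degree are exactly the polynomials in $x_0,\dots,x_k$. A functional of tensor degree $M$ is a polynomial of degree at most $M$.*

*Proof.* The second claim follows by expanding the exponentials.

For the first, $\widetilde\varphi$ is the signature of the piecewise linear path through $0,(0,x_0),\dots,(k,x_k)$. Its coordinates include $\frac1{n!}\int t^n\,dx$. So for every univariate polynomial $q$, each component of
$$q(0)\,x_0+\sum_{j=1}^k(x_j-x_{j-1})\int_{j-1}^jq(t)\,dt$$
is a linear functional. The $k+1$ forms $q(0)$ and $\int_{j-1}^jq$ are linearly independent. Hence every coordinate of every $x_j$ is a linear functional. So are the constants, and the shuffle identity for signatures shows that products of linear functionals are linear functionals. ∎

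The next proof follows the compactness approach to universal approximation on iterated measures, as in [17].

**Proof of Theorem 2.** Let $k=T$. The colour $c_\ell$ takes values in the compact metrizable space $\mathcal X_\ell$ defined by
$$\mathcal X_0=K,\qquad\mathcal X_{\ell+1}=\mathcal X_\ell\times\operatorname{Prob}(\mathcal X_\ell^k),$$
where measures carry the weak topology. Each node $i$ of each graph defines a point $c(i)=(c_\ell(i))_{\ell\ge0}$ of $\prod_\ell\mathcal X_\ell$. Let $\Omega$ be the closure of the set of these points. It is compact.

*A limiting chain.* The law of $(c_0(B_1),\dots,c_\ell(B_1))$ given $B_0=i$ is a continuous function of $c_{\ell+1}(i)$. So if $c(i_n)\to\omega$, the laws of $c(B_1)$ given $B_0=i_n$ converge weakly to a measure $P(\omega,\cdot)$ on $\Omega$. Its finite-dimensional marginals depend continuously on $\omega$, so this kernel is weakly continuous.

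Give $\omega$ the attribute $\omega_0$. The colours and the features $h_t$ of this chain are continuous on $\Omega$. The map $c$ sends the walk on any graph to this chain, so their values at $c(i)$ equal their values at $i$. By density, the $\ell$-th colour of every $\omega\in\Omega$ is $\omega_\ell$.

*A continuous approximation.* By Theorem 1, the values of $h_T$ on a fibre of $\omega\mapsto\omega_L$ differ by at most $\delta=2Re^{-L^2/2T}$. If $L\ge T$ we may take $\delta=0$, since $h_t$ is a function of $c_t$ by induction.

For each $x$ in the image of this map, choose $\omega^x$ in its fibre. By compactness, $x$ has a neighbourhood $U_x$ such that $|h_T(\omega)-h_T(\omega^x)|<\delta+\eta/2$ whenever $\omega_L\in U_x$. Take a finite partition of unity $(\psi_x)$ on the image, subordinate to these neighbourhoods. The continuous function $G=\sum_x\psi_x\,h_T(\omega^x)$ satisfies
$$|G(\omega_L)-h_T(\omega)|\le\delta+\eta/2\qquad\text{for all }\omega\in\Omega .$$

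*A finite network.* By (1), scalar hypo-elliptic networks of depth $\ell$ define continuous functions on $\mathcal X_\ell$. These form an algebra $\mathcal A_\ell$ containing the constants, because networks can be run side by side.

The algebra $\mathcal A_0$ is dense in $C(K)$. Suppose $\mathcal A_\ell$ is dense. By Lemma 4, $\mathcal A_{\ell+1}$ contains the functions
$$(x,\nu)\mapsto g_0(x)\int g_1(x_1)\cdots g_k(x_k)\,d\nu,\qquad g_0,\dots,g_k\in\mathcal A_\ell .$$
These separate the points of $\mathcal X_{\ell+1}$, so $\mathcal A_{\ell+1}$ is dense by the Stone–Weierstrass theorem. Approximating $G$ to within $\eta/2$ by a map with coordinates in $\mathcal A_L$ completes the proof. ∎

## D Details on the Lower Bounds

**Levelled Graphs.** A graph is *levelled* if its nodes are split into levels $V_0,\dots,V_T$ such that:

- edges join only consecutive levels;
- all nodes of a level have the same number of forward neighbours, which is positive except on $V_T$;
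- all nodes of a level have the same number of backward neighbours, which is positive except on $V_0$.

Its *$n$-th blow-up* replaces each node of $V_t$ by $n^t$ copies and each edge by a complete bipartite graph. The blow-up is again levelled. Away from $V_T$, the probability of a backward step tends to 0 as $n\to\infty$.

A *gate* is a levelled graph with a group of level-preserving automorphisms that fixes each node of the first level and is transitive on the last level. Gates are put *in series* by identifying the last level of one with the first level of the next.

**Lemma 5.** *Take a blow-up of a levelled graph that ends with $L\ge1$ gates in series, and suppose the attributes vanish outside $V_T$. Then $c_L$ is constant on $V_0$, for every walk length.*

*Proof.* Let $t_0=T$, and let $t_\ell$ be the index of the first level of the $\ell$-th gate from the end. Suppose that $c_\ell$ is constant on each level $t<t_\ell$, as holds for $\ell=0$. We show that $c_{\ell+1}$ is constant on each level $t\le t_{\ell+1}$. The lemma then follows by induction.

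Start a walk in a level $t\le t_{\ell+1}$ and stop it when it first reaches level $t_\ell$. The law of its sequence of levels depends only on $t$. This sequence determines the colours $c_\ell$ seen before stopping.

Extend the automorphisms of the gate by the identity on earlier levels, and combine them with permutations of copies in level $t_\ell$. These maps are automorphisms of the graph cut off at level $t_\ell$. They fix the starting node and are transitive on level $t_\ell$. So, given the sequence of levels, the stopping node is uniform.

By the strong Markov property, the law of the entire sequence of colours $c_\ell$ depends only on $t$. ∎

**Configurations.** A *configuration* on a level assigns a Euclidean vector to each of its nodes. A configuration $z$ on $V_t$ is *obtainable* from $z'$ on $V_{t+1}$ if there is a configuration $y$ on $V_{t+1}$ such that
$$|y(j)-y(j')|\le|z'(j)-z'(j')|\qquad\text{for all }j,j'\in V_{t+1}, \tag{8}$$
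and $z(i)$ is the mean of $y$ over the forward neighbours of $i$.

Only the distances in $z'$ matter for this definition. If all vectors of $y$ and $z'$ have the same norm, then (8) says that the inner products in $y$ are at least those in $z'$.

The next lemma is the Zeno construction. By Lemma 5 a gate delays the walk colours by a full round, yet it can transmit a signal with almost no loss.

**Lemma 6.** *For all $N\ge2$ and $m\ge1$ there is a gate with levels $0,\dots,12m$ and $N$ nodes in its first level, with a configuration on each level obtainable from the one on the next, such that:*

- *the vectors on the first level have pairwise distances $\sqrt2$;*
- *the vectors on the last level are orthogonal and have a common squared norm in $[1,1+17/m]$.*

*Proof.* We define the graph, then the vectors, and then their parameters.

*The graph.* A *signing* is a map $s$ from the subsets of $[N]=\{1,\dots,N\}$ to $\{\pm1\}$. For $v\in[N]$, let $s|_v$ be its restriction to the subsets containing $v$.

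Level $2q$ consists of the pairs $(w,v)$, where $w$ is a list of $q$ signings and $v\in[N]$. Level $2q+1$ consists of the triples $(w,v,s|_v)$. For every signing $s$, include the edges
$$(w,v)\ \sim\ (w,v,s|_v)\ \sim\ (ws,v),$$
where $ws$ is $w$ with $s$ appended. On level $12m$, identify all pairs that have the same list $w$.

This graph is levelled. Multiplying the signing in each position by a fixed signing gives a group of automorphisms that fixes level 0 and is transitive on level $12m$. So the graph is a gate. A walker moving forward generates a uniformly random list, and $v$ affects only the order in which its entries are revealed.

*Two steps.* Take orthonormal vectors $e_w$ and $e_{w,v}$. For each $w$, take also a copy $H_w$ of the $L^2$ space of a uniformly random subset $S\subseteq[N]$. These spaces are orthogonal to each other and to the vectors just chosen. On level $2q$ put
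$$z(w,v)=\sqrt\alpha\,e_w+\sqrt\beta\,e_{w,v},$$
where $\alpha,\beta\ge0$ depend on $q$.

Suppose that
$$0\le b\le a,\qquad5a^2\le\alpha,\qquad a^2\le\beta. \tag{9}$$
Give level $2q+2$ the parameters
$$\alpha'=\alpha+2ab+b^2,\qquad\beta'=\beta-2ab+b^2\ge0. \tag{10}$$
We show that level $2q$ is obtainable from level $2q+2$ in two steps. Define
$$Y_b(w,v,s)=\sqrt{\alpha-a^2}\,e_w+\sqrt{\beta-a^2}\,e_{w,v}+\Big[S\mapsto2s(S)\big(a1_{v\in S}+b1_{v\notin S}\big)\Big],$$
where the last term lies in $H_w$.

These vectors have squared norm $\alpha+\beta+2b^2$, and they are orthogonal for different $w$. For $v\ne v'$, the events $v\in S$ and $v'\in S$ are independent, so
$$\alpha-a^2-(a+b)^2\le\langle Y_b(w,v,s),Y_b(w,v',s')\rangle\le\alpha-a^2+(a+b)^2. \tag{11}$$
Equality holds on the right when $s=s'$. For $v=v'$ the inner product is at least $\alpha+\beta-4a^2-2b^2$. By (9), all these inner products are non-negative.

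The vector $Y_0(w,v,s)$ depends on $s$ only through $s|_v$. We use $Y_0$ as the configuration on level $2q+1$.

- *From level $2q+2$ to level $2q+1$.* Take $y(ws,v)=Y_b(w,v,s)$, whose squared norm is $\alpha'+\beta'$. Two distinct nodes with the same list $ws$ have inner product $\alpha'$ in both $y$ and $z$. Two nodes with different lists have inner product 0 in $z$ and at least 0 in $y$. So (8) holds. Averaging over the signs $s(S)$ with $v\notin S$ turns $Y_b$ into $Y_0$.
- *From level $2q+1$ to level $2q$.* Take $y(w,v,s|_v)=z(w,v)$. Both $y$ and $Y_0$ have squared norm $\alpha+\beta$. Nodes with the same $(w,v)$ have the same $y$. Nodes with the same $w$ and different $v$ have inner product $\alpha$ in $y$, and at most $\alpha$ in $Y_0$ by (11). Nodes with different $w$ are orthogonal in both. So (8) holds, and the mean of $y$ is $z(w,v)$.

If $\beta'=0$, then neither $z(ws,v)$ nor, by (8), $y(ws,v)$ depends on $v$. The identification on the last level is therefore consistent, provided $\beta$ has reached 0 there.

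*The parameters.* On level 0 take $\alpha=5/m^2$ and $\beta=1$, so that the pairwise distances are $\sqrt2$. At each stage choose
$$a=\min\{\sqrt{\alpha/5},\sqrt\beta\},\qquad b=\min\{a,1/m\}.$$
Then (9) holds, $\alpha$ never decreases, and $\beta$ never increases.

While $\alpha/5<\beta$, we have $a=\sqrt{\alpha/5}\ge1/m$ and $b=1/m$. By (10), $\alpha'/5\ge(a+b/5)^2$, so $\sqrt{\alpha/5}$ grows by at least $1/(5m)$ per stage. Since $\beta\le1$, this phase lasts at most $5m$ stages.

From then on $a=\sqrt\beta$ and $\beta'=(\sqrt\beta-b)^2$. So $\beta$ reaches 0 within $m$ further stages, and it stays there.

Each of the $6m$ stages increases $\alpha+\beta$ by $2b^2\le2/m^2$. The final value of $\alpha$ therefore lies between 1 and $1+5/m^2+12/m\le1+17/m$. ∎

**Proof of Theorem 3.** Let $m=\lfloor T/(12L)\rfloor$, so that $m\ge T/(24L)$. Put $L$ gates from Lemma 6 in series. The first has $N=2$, and each later gate has $N$ equal to the size of the last level of its predecessor. In front, add $T-12mL$ levels of two nodes each, joined by perfect matchings. This gives levels $V_0=\{i,i'\},V_1,\dots,V_T$.

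Start with an orthonormal configuration $z_T$ on $V_T$. The first and last configurations in Lemma 6 are both equilateral, so after rescaling they can be chained. The matchings copy a configuration unchanged. We obtain configurations $z_t$ on $V_t$, each obtainable from the next, with
$$|z_0(i)-z_0(i')|\ge\sqrt2\,(1+17/m)^{-L/2}\ge\sqrt2\,e^{-204L^2/T}. \tag{12}$$

For $t\ge1$, let $y_t$ be the configuration on $V_t$ that appears in (8). Kirszbraun's theorem [18] states that a 1-Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to a 1-Lipschitz map on the whole space. Hence $y_t=\phi_t\circ z_t$ for a 1-Lipschitz map $\phi_t$.

For $t=T,\dots,1$ in turn, translate $y_t$ and $z_{t-1}$ by $-\phi_t(0)$ and adjust the maps accordingly. This arranges that $\phi_t(0)=0$ and changes no distances. In particular $|y_T|\le1$.

Pass to the $n$-th blow-up. Set $f=y_T$ on $V_T$ and $f=0$ elsewhere. Set $\sigma_t=\phi_{T-t}$ for $t<T$, and let $\sigma_T$ be the identity.

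If the walk only moved forward, we would have $h_t=y_{T-t}$ on $V_{T-t}$ for $t<T$, and $h_T=z_0$ on $V_0$. Let $\eta_n$ be the largest probability of a backward step outside $V_T$. All features have norm at most 1, so each layer adds at most $2\eta_n$ to the error in these identities. Since $\eta_n\to0$, inequality (12) gives the claimed bound for large $n$. Lemma 5 gives $c_L(i)=c_L(i')$. ∎

**Proof of Remark 1.** Consider the gate with levels $[N]$, $[N]\times\mathbb Z_q$ and $\mathbb Z_q^N$, and edges $v\sim(v,s_v)\sim s$. Its group consists of the translations of $\mathbb Z_q^N$.

Use the $\ell_1$ norm, and put the standard basis vectors on the last level. Their means on the middle level have pairwise distances at least $2(1-1/q)$. So they can be mapped non-expansively to $1-1/q$ times distinct basis vectors. The means of these on the first level have disjoint supports, and hence pairwise distances $2(1-1/q)$.

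A finite-dimensional $\ell_1$ space embeds linearly and isometrically in a finite-dimensional $\ell_\infty$ space. Moreover, 1-Lipschitz maps into $\ell_\infty$ extend coordinate by coordinate. The preceding proof therefore applies to $L$ such gates, with $T=2L$. It gives differences arbitrarily close to $2(1-1/q)^L$, which tends to 2 as $q\to\infty$. ∎

**Proof of Theorem 4.** We use a parity construction in the spirit of [19]. Take nodes $(t,x,y)$ with $0\le t\le T$ and $x,y\in\{\pm1\}$. Join $(t,x,y)$ to $(t+1,x',y')$ when $y=x'$. Give $(t,x,y)$ the attribute $xy$ if $t<T$, and $x$ if $t=T$. Pass to the $n$-th blow-up; all maps below leave the copy index unchanged. Let $i=(0,1,1)$ and $i'=(0,-1,-1)$.

The network $h_0=1$, $h_t=P(fh_{t-1})$ has gains 1 and no biases. It computes
$$h_T(j)=\mathbb E_j\big[f(B_1)\cdots f(B_T)\big].$$
This has the form (1), which proves claim 2. Along any forward path from $(0,x,y)$ the product equals $y$. Taking $n$ large proves claim 1.

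For claim 3, call features $g$ *even up to $\tau$* if $g(t,x,y)=g(t,-x,-y)$ for all $t\le\tau$. The attributes are even up to $T-1$. We show that a layer of order $r$ turns features that are even up to $\tau$ into features that are even up to $\tau-r-1$.

Let $\theta_s$ negate both $x$ and $y$ on levels below $s$, negate only $x$ on level $s$, and fix all higher levels. This is an automorphism of the unlabelled graph. If $s\le\tau$, it preserves $g$ outside level $s$.

Fix a node $(t,x,y)$ with $t\le\tau-r-1$. For any tuple $(j_1,\dots,j_r)$, let $s$ be the least level in $\{t+1,\dots,\tau\}$ that contains none of its entries. Such a level exists because there are at least $r+1$ candidates. Send the tuple to its image under $\theta_s$. Since $s$ depends only on the levels of the entries, this is a bijection of $\mathcal V^r$.

The bijection preserves the features of the entries, and $\theta_s$ sends $(t,x,y)$ to $(t,-x,-y)$. So these two nodes receive the same multiset, and hence the same new feature.

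After $L$ layers the features are even up to $T-1-L(r+1)\ge0$. In particular, they agree at $i$ and $i'$. ∎
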